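\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\hpi}{\hat{\pi}_n^{ROT}}
\newcommand{\Reg}{\mathit{Re}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{How Close to the Best Match?\\ Minimax Regret of Learned Matching Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who pairs $n$ job seekers with $n$ caseworkers must usually estimate the cost of each pairing from $N$ past matches. Hazard and Kitagawa (2025) propose solving an entropy regularized optimal transport problem with the estimated cost. Their regret bound is exponential in the inverse penalty and converges at rate $\log n/\log N$, and they leave lower bounds open. For the same policy and under the same assumption, we replace their bound with one that is sharp up to a factor of nine. We then determine the minimax regret up to constants, jointly in $n$ and $N$. For $s$-smooth costs in $d$ characteristics it is $(\log(n\wedge N)/N)^{s/(2s+d)}$. If the cost also has bounded rank, the logarithm disappears and $d$ falls to the larger of the two sides' dimensions. For a rank-$r$ affinity matrix on $K\le n$ features it is $\min\{1,\,r\sqrt{K/N},\,K\sqrt{\log n/N}\}$. The regularized policy attains all three rates with one explicit choice of penalty, and with no restriction on the distribution of characteristics on either side.
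\end{abstract}

\section{Introduction}

Employment agencies, schools and hospitals all decide which of their staff serves which client. When the two sides are complements, a better pairing raises output without new resources. The gain is realized only if the complementarities can be learned from records of earlier matches. A planner therefore needs to know how much welfare is lost by relying on estimates, and whether another method would lose less.

\citet{HK}, henceforth HK, take up the first question. They estimate the match cost $c$ by $\hat c$ from $N$ observations, and match a new market of $n$ pairs by optimal transport with an entropy penalty of weight $1/\eta$. Their Theorem 1 states that, if $0\le c,\hat c\le\bar c$, the regret of this policy is at most
\begin{equation}\label{eq:HK}
e^{2\eta\bar c}\left(\|\hat c-c\|_{L^1}+\|\hat c-c\|_{L^2}^2\right)+\frac{\log n}{\eta}.
\end{equation}
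When the estimation error decays as a power of $N$, the best choice of $\eta$ makes this of order $\log n/\log N$. HK list the choice of $\eta$ and a lower bound for regret as open problems.

This paper gives sharp answers to both questions. Our first result keeps HK's policy and assumption, and replaces \eqref{eq:HK} by
\[
(2^{p-1}n)^{1/p}\,\|\hat c-c\|_{L^p}+\frac{\log n}{\eta},\qquad p\ge1 .
\]
The estimation term no longer involves $\eta$. Whenever \eqref{eq:HK} is informative, the new bound with $p=1$ reduces its estimation term by a factor of at least $n$. Both terms of the new bound are necessary. We also show that the power of $n$ can be removed when the error has low rank, or when its pointwise moments are controlled.

Our second contribution is to find the smallest worst-case regret that any rule can achieve. With $d_x$ and $d_w$ characteristics on the two sides, Theorems \ref{thm:smooth} and \ref{thm:affinity} give the following orders.
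\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Cost function & Minimax regret\\ \hline
$s$-smooth & $(\log(n\wedge N)/N)^{s/(2s+d_x+d_w)}$\\
$s$-smooth, bounded rank & $N^{-s/(2s+d_x\vee d_w)}$\\
Rank-$r$ affinity matrix, $K\le n$ features & $\min\{1,\ r\sqrt{K/N},\ K\sqrt{\log n/N}\}$\\ \hline
\end{tabular}
\end{center}
Upper and lower bounds agree up to constants, including the logarithms. Regularized optimal transport attains each rate for every $\eta\ge\sqrt N\log n$.

These rates require overlap between the training matches and random matching, but nothing of the two marginal distributions. Characteristics may be discrete, continuous or collinear, and some types may be arbitrarily rare. In that generality $c$ cannot be estimated in the supremum norm. Matching remains possible because of the capacity constraints: a policy cannot use a poorly sampled type more often than that type appears in the market.

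\subsection{Related literature}

Worst-case regret is the standard criterion in statistical treatment choice \citep{Manski,KT,AW}. For matching, \citet{Bhattacharya} and \citet{GIR} study estimation and inference with discrete types and single indices, and \citet{Hundrieser} derive limit laws for the transport value under an estimated cost. HK is the closest work. The survey of \citet{Opocher} reports their bound and notes the absence of a matching lower bound. We know of no earlier minimax rate for their problem.

A second literature concerns structured match values. The affinity matrix model is due to \citet{DG}, and its low-rank version to \citet{DGS}, who infer it from equilibrium matches. \citet{TCX} estimate a low-rank reward matrix over finitely many types from dependent observations, obtaining Frobenius and entrywise bounds and online regret guarantees. A recent preprint on robust allocation \citep{Robust} bounds regret for low-rank payoffs under incoherence and condition-number restrictions. We use independent observations, allow arbitrary features, and impose neither restriction. \citet{ZR} and \citet{Croissant} study transport with unknown costs when data are collected sequentially, which is a different experiment.

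Several of our tools are borrowed. The bound $\log n/\eta$ on the regularization bias is standard \citep{AWR} and is also used by HK. The pairing of nuclear and operator norms is used for low-rank policy evaluation by \citet{XYC}. Lemma \ref{lem:reweight} is a version, for general measures, of the row reweighting theorem of \citet{Cohen}. Estimation over a net follows \citet{Birge}, and median aggregation follows \citet{NY}. The estimation rates behind our results are familiar from \citet{Stone} and \citet{KLT}, under regular designs. The lower bounds use the change-of-measure argument of \citet{RZ} and the second moment method of \citet{IS}. The new steps are the pointwise risk bound for arbitrary marginals (Proposition \ref{prop:LS}), its conversion into regret, and the lower bound constructions for randomly drawn markets.

\section{Framework}

\subsection{The matching problem}

We work in HK's setting. A market consists of $n\ge2$ job seekers with characteristics $X_i\in\mathcal X$ and $n$ caseworkers with characteristics $W_j\in\mathcal W$. These are independent draws from $\mu$ and $\nu$, with empirical distributions $\mu_n$ and $\nu_n$. The expected cost of pairing $x$ with $w$ is $c(x,w)$.

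Let $\Pi_n$ be the set of nonnegative $n\times n$ matrices whose rows and columns sum to $1/n$. By Birkhoff's theorem these are the lotteries over one-to-one assignments. For a function $h$, write $\pi(h)=\sum_{i,j}\pi_{ij}h(X_i,W_j)$. The regret of $\pi\in\Pi_n$ is
\[
\Reg(\pi)=\pi(c)-\pi_n^*(c),\qquad \pi_n^*\in\arg\min_{\pi'\in\Pi_n}\pi'(c).
\]
The \emph{rank} of $h$ is the least $r$ for which $h(x,w)=\sum_{k\le r}u_k(x)v_k(w)$.

\subsection{Training data and minimax regret}

The planner observes $N\ge2$ iid triples $(X_\ell,W_\ell,Y_\ell)$, independent of the market, with $E[Y_\ell\mid X_\ell,W_\ell]=c(X_\ell,W_\ell)$. The index $\ell$ always refers to training data. We write $E_{P^N}$ and $E_{P^n}$ for expectations over the training data and the market, and $E$ for both.

A \emph{rule} maps the training data and the market to an element of $\Pi_n$. A \emph{model} $\mathcal P$ is a set of specifications of $\mu$, $\nu$, $c$ and the training distribution. Its minimax regret is
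\[
\mathcal R_{n,N}(\mathcal P)=\inf_{\hat\pi}\sup_{\mathcal P}E[\Reg(\hat\pi)],
\]
where the infimum is over all rules. Randomized rules add nothing, since regret is affine in $\pi$.

\section{Estimation and implementation of matching policies}

\subsection{The regularized policy}

Given an estimator $\hat c$ built from the training data and $\eta\in(0,\infty]$, the regularized optimal transport (ROT) policy is
\[
\hpi\in\arg\min_{\pi\in\Pi_n}\Big\{\pi(\hat c)+\frac1\eta\sum_{i,j}\pi_{ij}\log(n^2\pi_{ij})\Big\}.
\]
For finite $\eta$ it can be computed by the Sinkhorn algorithm \citep{Cuturi}. The value $\eta=\infty$ gives the unregularized plug-in policy.

\subsection{Two estimators of the cost function}\label{sec:est}

Section \ref{sec:guarantee} allows any $\hat c$. Section \ref{sec:rates} uses the following two estimators, for costs in $[0,1]$. Neither requires knowledge of $\mu$, $\nu$ or the training design. Feature maps are bounded and measurable throughout, but their bounds enter none of our constants.

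\paragraph{Cellwise least squares.} Partition $\mathcal X$ into $k_x$ cells and $\mathcal W$ into $k_w$ cells, and fix features $\phi:\mathcal X\to\R^{D_x}$ and $\psi:\mathcal W\to\R^{D_w}$. The \emph{cellwise model} consists of the functions that equal $\phi(x)^\top A_{ab}\psi(w)$ on the product of cells $a$ and $b$, for some matrices $A_{ab}$. Let $\hat c^{LS}$ be the minimum-norm least squares fit in this model, clipped to $[0,1]$. Put $K_x=k_xD_x$, $K_w=k_wD_w$ and $D=D_xD_w$.

\paragraph{Rank-constrained least squares.} For features $\phi,\psi$ with values in $\R^K$, let $\mathcal C_r$ be the set of $[0,1]$-valued functions $\phi(x)^\top A\psi(w)$ with $\operatorname{rank}A\le r$. Let $\tilde\mu$ and $\tilde\nu$ be the empirical distributions of $X_\ell$ and $W_\ell$ for $\ell\le\lfloor N/2\rfloor$. Take a maximal subset $\mathcal N\subset\mathcal C_r$ whose elements are more than $\sqrt{rK/N}$ apart in $L^2(\tilde\mu\otimes\tilde\nu)$. This set is finite.\footnote{Choosing its elements greedily from a fixed sequence that is dense in $\mathcal C_r$ in the supremum norm makes the construction measurable.} Let $\hat c^{RC}$ minimize the sum of squared residuals over $\mathcal N$ on the remaining observations.

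\section{Performance guarantee}\label{sec:guarantee}

This section uses only HK's regularity condition.

\begin{Assumption}\label{as:bounded}
The functions $c$ and $\hat c$ take values in $[0,\bar c]$, where $\bar c<\infty$.
\end{Assumption}

An estimation error matters only if it affects different matchings differently. We measure this by the seminorm
\[
\Omega_n(h)=\max_{\pi\in\Pi_n}\pi(h)-\min_{\pi\in\Pi_n}\pi(h).
\]
It is at most $2\|h\|_\infty$, and it vanishes on additive functions $f(x)+g(w)$.

\begin{Lemma}\label{lem:decomp}
For every $\eta\in(0,\infty]$, $\ \Reg(\hpi)\le\Omega_n(\hat c-c)+(\log n)/\eta$.
\end{Lemma}

All proofs are in Appendix \ref{app}. HK control the estimation term through an exponential bound on the density of $\hpi$. We use the marginal constraints instead, in three different ways.

\begin{Proposition}\label{prop:omega}
Let $h$ be a function on $\mathcal X\times\mathcal W$, and let $1\le p<\infty$.
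\begin{enumerate}
\item[(a)] $\Omega_n(h)\le(2^{p-1}n)^{1/p}\|h\|_{L^p(\mu_n\otimes\nu_n)}$.
\item[(b)] If $h$ has rank at most $r$, then $\Omega_n(h)\le2\sqrt r\,\|h\|_{L^2(\mu_n\otimes\nu_n)}$.
\item[(c)] Suppose $h$ depends on the training data, and nonrandom functions $F,G\ge0$ satisfy
\begin{equation}\label{eq:FG}
\big(E_{P^N}|h(x,w)|^p\big)^{1/p}\le F(x)+G(w)\qquad\text{for all }x,w.
\end{equation}
Then $E[\Omega_n(h)]\le2n^{1/p}\{\mu(F)+\nu(G)\}$. If $h$, $F$ and $G$ depend on $x$ and $w$ only through fixed labels with at most $T$ values on each side, $n^{1/p}$ can be replaced by $(n\wedge T)^{1/p}$.
\end{enumerate}
\end{Proposition}

Together, these two results give our replacement for \eqref{eq:HK}.

\begin{Theorem}\label{thm:main}
Under Assumption \ref{as:bounded}, let $h=\hat c-c$, $\eta\in(0,\infty]$ and $1\le p<\infty$. Then
\begin{align}
\Reg(\hpi)&\le(2^{p-1}n)^{1/p}\|h\|_{L^p(\mu_n\otimes\nu_n)}+\frac{\log n}{\eta},\label{eq:main1}\\
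\Reg(\hpi)&\le2\sqrt r\,\|h\|_{L^2(\mu_n\otimes\nu_n)}+\frac{\log n}{\eta}&&\text{if $h$ has rank at most $r$},\label{eq:main2}\\
E[\Reg(\hpi)]&\le2n^{1/p}\{\mu(F)+\nu(G)\}+\frac{\log n}{\eta}&&\text{if \eqref{eq:FG} holds}.\label{eq:main3}
\end{align}
Bounds \eqref{eq:main1} and \eqref{eq:main2} also hold for $E_{P^n}[\Reg(\hpi)]$ with norms taken under $\mu\otimes\nu$, and hence for $E[\Reg(\hpi)]$ after applying $E_{P^N}$. In each bound, any additive function may first be subtracted from $h$.
\end{Theorem}

Regret never exceeds $\bar c$, so \eqref{eq:HK} is informative only if $\log n<\eta\bar c$. In that range $e^{2\eta\bar c}>n^2$, whereas the coefficient in \eqref{eq:main1} with $p=1$ is $n$. Thus Theorem \ref{thm:main} implies all three inequalities in HK's Theorem 1.\footnote{This also supplies a proof of their theorem that avoids the second inequality of their Proposition 1, which fails as stated. If $\hat c=c+\delta$ with $\delta>0$ small, its left side is $(e^{\eta\delta}-1)/\eta\ge\delta$ and its right side is of order $\delta^2$.} In HK's calibrated example $n=200$, $\bar c=1$ and $\eta\ge20$, so a coefficient of at least $e^{40}$ becomes $200$. For fixed $n$ and large $\eta$, regret converges at least as fast as the $L^1$ error of $\hat c$.

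With $p=\log(en)$, the factor $n^{1/p}$ in \eqref{eq:main3} is at most $e$. The required moments can be produced from first moments for any estimator, at the price of splitting the sample.

\begin{Corollary}\label{cor:median}
Let $J\ge4\log(en)$ be odd. Apply an estimator with values in $[0,\bar c]$ to $J$ disjoint subsamples of equal size, and let $\hat c$ be the pointwise median of the fits. If the error of a single fit satisfies \eqref{eq:FG} with $p=1$, then
\[
E[\Reg(\hpi)]\le16e\{\mu(F)+\nu(G)\}+\frac{\log n}{\eta}.
\]
\end{Corollary}

Without further information on the error, \eqref{eq:main1} is the right answer for all $n$, $p$ and $\eta$.

\begin{Proposition}\label{prop:sharp}
Fix a market with distinct characteristics on each side, and let $\epsilon>0$. The supremum of $\Reg(\hpi)$ over all $(c,\hat c)$ that satisfy Assumption \ref{as:bounded} and $\|\hat c-c\|_{L^p(\mu_n\otimes\nu_n)}\le\epsilon$ lies between $V/3$ and $3V$, where
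\[
V=\min\big\{\bar c,\ \max\{n^{1/p}\epsilon,\ (\log n)/\eta\}\big\}.
\]
\end{Proposition}

Up to a constant, therefore, worst-case regret involves no bias-variance trade-off in $\eta$. Regularization can still speed up computation and can help for particular cost functions, as it does in some of HK's simulations.

\section{Minimax rates}\label{sec:rates}

We now set $\bar c=1$ and specify how the training data are sampled.

\begin{Assumption}\label{as:overlap}
The outcome $Y_\ell$ lies in $[0,1]$. The law $\rho$ of $(X_\ell,W_\ell)$ satisfies $\kappa\le d\rho/d(\mu\otimes\nu)\le1/\kappa$ for a constant $\kappa\in(0,1]$.
\end{Assumption}

Random assignment in the training data corresponds to $\kappa=1$. Since $\mu$ and $\nu$ are unrestricted, an empirical Gram matrix need not be close to its expectation. The next lemma deals with this by reducing the weight of points with high leverage. For a positive semidefinite matrix $\Sigma$, define
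\[
\lambda_\Sigma(z)=\sup_v\{2v^\top z-v^\top\Sigma v\}.
\]
This equals $z^\top\Sigma^+z$ if $z$ is in the range of $\Sigma$ and $\infty$ otherwise. It is nonincreasing in $\Sigma$.

\begin{Lemma}\label{lem:reweight}
Let $\mu_0$ be a finite measure, $\phi$ a bounded map into $\R^{D_0}$, and $\tau>0$. There is a positive semidefinite $\Sigma$ such that, with $\lambda=\lambda_\Sigma(\phi)$ and $\omega=\min\{1,\tau/\lambda\}$,
\[
\Sigma=\int\omega\,\phi\phi^\top d\mu_0,\qquad\int\min\{\lambda,\tau\}\,d\mu_0\le D_0 .
\]
\end{Lemma}

Applying the lemma to each side separately yields a bound of the form \eqref{eq:FG}. In the next two propositions $C$ depends only on $\kappa$.

\begin{Proposition}\label{prop:LS}
Under Assumption \ref{as:overlap}, let $c_0$ belong to the cellwise model and put $B=\|c-c_0\|_\infty$. For every $p\ge1$, the error $\hat c^{LS}-c$ satisfies \eqref{eq:FG} with
\[
\mu(F)+\nu(G)\le C\left(\sqrt{\frac{K_xK_w(p+\log D)}{N}}+\sqrt D\,B\right).
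\]
The function $F$ depends on $x$ only through its cell and $\phi(x)$, and likewise for $G$.
\end{Proposition}

\begin{Proposition}\label{prop:RC}
Under Assumption \ref{as:overlap}, for every $c_0\in\mathcal C_r$,
\[
E_{P^N}\|\hat c^{RC}-c_0\|^2_{L^2(\mu\otimes\nu)}\le C\left(\frac{rK}{N}+\|c-c_0\|_\infty^2\right).
\]
\end{Proposition}

\subsection{Smooth cost functions}

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal W=[0,1]^{d_w}$ with $d_x,d_w\ge1$, and put $d=d_x+d_w$. Fix $s,H>0$, and let $\underline s$ be the largest integer strictly below $s$. Call $c$ \emph{$s$-smooth} if its partial derivatives of orders $1,\dots,\underline s$ are bounded by $H$, and those of order $\underline s$ are H\"older continuous with exponent $s-\underline s$ and constant $H$.

The model $\mathcal H_s$ contains all $\mu$ and $\nu$, all $s$-smooth $c$ with values in $[0,1]$, and all training distributions that satisfy Assumption \ref{as:overlap}. The submodel $\mathcal H_{s,r}$ also requires $c$ to have rank at most $r$. Such a cost is generated by $r$ unknown indices on each side.

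\begin{Theorem}\label{thm:smooth}
For all $n,N\ge2$ and every fixed $r\ge2$,
\[
\text{(a)}\quad\mathcal R_{n,N}(\mathcal H_s)\asymp\left(\frac{\log(n\wedge N)}{N}\right)^{\frac{s}{2s+d}},\qquad
\text{(b)}\quad\mathcal R_{n,N}(\mathcal H_{s,r})\asymp N^{-\frac{s}{2s+d_x\vee d_w}}.
\]
The constants depend only on $s,H,d,\kappa$ and, in (b), on $r$. The ROT policy attains both rates for every $\eta\ge\sqrt N\log n$, using piecewise polynomial features with $\hat c^{LS}$ in (a) and $\hat c^{RC}$ in (b). The lower bounds hold even when $\mu$ and $\nu$ are known to be uniform, $\rho=\mu\otimes\nu$, and outcomes are binary.
\end{Theorem}

In (a), the rate moves from the $L^2$ rate of nonparametric regression in small markets to the supremum norm rate in large ones. A larger market offers the oracle more partners to choose from, and this costs the planner exactly a power of $\log(n\wedge N)$. In (b), market size plays no role.

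\subsection{Affinity matrices}

Now let the planner know feature maps $\phi,\psi$ with values in $\R^K$, and suppose that
\[
c(x,w)=a_0+a_1^\top\phi(x)+a_2^\top\psi(w)+\phi(x)^\top A\psi(w)\in[0,1],\qquad\operatorname{rank}A\le r .
\]
The model $\mathcal A_{K,r}$ contains all such feature maps and costs, all $\mu$ and $\nu$, and all training distributions that satisfy Assumption \ref{as:overlap}. Indicators of $K$ types are a special case.

\begin{Theorem}\label{thm:affinity}
For all $n,N\ge2$ and $1\le r\le K\le n$,
\[
\mathcal R_{n,N}(\mathcal A_{K,r})\asymp\min\left\{1,\ r\sqrt{\frac KN},\ K\sqrt{\frac{\log n}{N}}\right\},
\]
with constants that depend only on $\kappa$. The ROT policy attains this rate for every $\eta\ge\sqrt N\log n$, using $\hat c^{RC}$ if $r^2\le K\log n$ and $\hat c^{LS}$ otherwise. The lower bound holds even when $\mu$ and $\nu$ are known, $\rho=\mu\otimes\nu$, and outcomes are binary.
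\end{Theorem}

The model has of order $rK$ parameters, yet regret can exceed $\sqrt{rK/N}$ by a factor $\sqrt r$. The reason is that a single matching can collect the gains from $r$ complementarities, each too weak to be detected. Once $r$ exceeds $\sqrt{K\log n}$, knowing the rank is of no help in the worst case.

The mild dependence on $n$ in these theorems comes from having features that are products of one function of each side. A small number of parameters is not enough.

\begin{Proposition}\label{prop:two}
For each $n\ge2$ there is a model $\mathcal P$ with only two elements, both with $\rho=\mu\otimes\nu$ and binary outcomes, such that $\mathcal R_{n,N}(\mathcal P)\ge\gamma_0\min\{1,\sqrt{n/N}\}$ for all $N$. Here $\gamma_0>0$ is universal.
\end{Proposition}

Thus the order $\sqrt{n/N}$, which \eqref{eq:main1} gives for a root-$N$ consistent estimator in $L^2$, cannot be improved in general by any rule.

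\section{Conclusion}

The regularized policy of HK performs much better than their bound indicates. With a small penalty and a suitable cost estimator it is minimax rate optimal in the three models studied here, over all distributions of characteristics.

Some questions remain. Our estimators use the smoothness $s$ and the rank $r$, and we have not studied adaptation to them. The estimator $\hat c^{RC}$ searches over an exponentially large set, whereas $\hat c^{LS}$ is an ordinary regression. Theorem \ref{thm:affinity} does not cover markets with fewer individuals than features, and Theorem \ref{thm:smooth}(b) does not track the dependence on $r$. Finally, all rates are worst-case rates, and faster ones may hold when the optimal matching is well separated from its competitors.

\section*{Appendix}
\appendix
\section{Proofs}\label{app}

The letters $C$ and $\gamma_0$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

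\subsection{Lemma \ref{lem:decomp}}
\begin{proof}
The penalty $\sum\pi_{ij}\log(n^2\pi_{ij})$ is nonnegative, and it is at most $\log n$ because $\pi_{ij}\le1/n$. Optimality of $\hpi$ therefore gives $\hpi(\hat c)\le\pi_n^*(\hat c)+(\log n)/\eta$. The claim follows from
\[
\Reg(\hpi)=\big[\hpi(\hat c)-\pi_n^*(\hat c)\big]+\big[\pi_n^*(\hat c-c)-\hpi(\hat c-c)\big].\qedhere
\]
\end{proof}

\subsection{Proposition \ref{prop:omega}}
\begin{proof}
Write $h_{ij}=h(X_i,W_j)$.

(a) For $\pi,\pi'\in\Pi_n$, the array $n^2(\pi_{ij}-\pi'_{ij})$ is bounded by $n$ in absolute value and has $L^1(\mu_n\otimes\nu_n)$ norm at most 2. Its norm with the exponent conjugate to $p$ is thus at most $n^{1/p}2^{1-1/p}$. Apply H\"older's inequality.

(b) The matrix $n\pi$ is an average of permutation matrices, so $\|\pi\|_\op\le1/n$. Hence $|\pi(h)|$ is at most $1/n$ times the nuclear norm of $(h_{ij})$. That norm is at most $\sqrt r\,\|(h_{ij})\|_F=n\sqrt r\,\|h\|_{L^2(\mu_n\otimes\nu_n)}$.

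(c) Fix the market and put $Z_{ij}=|h_{ij}|/(F(X_i)+G(W_j))$, with $0/0=0$. Then $E_{P^N}Z_{ij}^p\le1$. The marginal constraints give, for every $\pi\in\Pi_n$,
\[
\pi(|h|)\le\frac1n\sum_iF(X_i)\max_jZ_{ij}+\frac1n\sum_jG(W_j)\max_iZ_{ij}.
\]
Each maximum is over at most $n$ distinct variables, or $n\wedge T$ in the labelled case. Bounding its $p$th power by their sum shows that its expectation is at most $n^{1/p}$, or $(n\wedge T)^{1/p}$. Now use $\Omega_n(h)\le2\max_\pi\pi(|h|)$ and average over the market.
\end{proof}

\subsection{Theorem \ref{thm:main} and Corollary \ref{cor:median}}
\begin{proof}
The three bounds combine Lemma \ref{lem:decomp} with Proposition \ref{prop:omega}. Each pair $(X_i,W_j)$ has law $\mu\otimes\nu$ and is independent of $h$. By Jensen's inequality, $E_{P^n}\|h\|_{L^p(\mu_n\otimes\nu_n)}\le\|h\|_{L^p(\mu\otimes\nu)}$. Additive functions can be subtracted because they do not change $\Omega_n$.

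For the corollary, let $p=\log(en)$ and $Z=|\hat c(x,w)-c(x,w)|/(F(x)+G(w))$. If $Z>4u$, at least half of the fits have normalized error above $4u$. For $u\ge1$, Markov's inequality and a union bound give
\[
P(Z>4u)\le2^J(4u)^{-J/2}\le u^{-2p}.
\]
Integrating, $E(Z/4)^p\le2$. So \eqref{eq:FG} holds with $8F$ and $8G$, and \eqref{eq:main3} applies.
\end{proof}

\subsection{Proposition \ref{prop:sharp}}
\begin{proof}
The upper bound follows from \eqref{eq:main1} and $\Reg\le\bar c$. Two examples give the lower bound.

First let $\hat c$ be the constant $\Delta=\min\{\bar c,n^{1/p}\epsilon\}$. Averaging over permutations shows that some permutation $\sigma$ receives mass at most $1/n$ from $\hpi$. Put $c(X_i,W_j)=\Delta1\{j\ne\sigma(i)\}$. The $L^p$ error is $\Delta n^{-1/p}\le\epsilon$, and regret is at least $\Delta(1-1/n)\ge\Delta/2$.

Next, for $\eta<\infty$, let $\hat c(X_i,W_j)=c(X_i,W_j)=\Delta1\{i\ne j\}$ with $\Delta=\min\{\bar c,(\log n)/\eta\}$. The probability matrix proportional to $e^{-\eta c(X_i,W_j)}$ minimizes the penalized criterion among all probability matrices. It lies in $\Pi_n$, so it is $\hpi$. Its regret is $\Delta(n-1)/(n-1+e^{\eta\Delta})\ge\Delta/3$.
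\end{proof}

\subsection{Lemma \ref{lem:reweight}}
\begin{proof}
Start from $\omega_{-1}=1$, and define for $k\ge0$
\[
\Sigma_k=\int\omega_{k-1}\phi\phi^\top d\mu_0,\qquad\lambda_k=\lambda_{\Sigma_k}(\phi),\qquad\omega_k=\min\{1,\tau/\lambda_k\}.
\]
By induction, $\omega_k$ and $\Sigma_k$ decrease and $\lambda_k$ increases. If $\omega_{k-1}>0$ almost everywhere, then $\phi$ is almost everywhere orthogonal to the kernel of $\Sigma_k$. In that case $\lambda_k<\infty$ and $\omega_k>0$ almost everywhere. So these properties hold for all $k$, and
\[
\int\min\{\lambda_k,\tau\}\,d\mu_0=\int\omega_k\lambda_k\,d\mu_0=\operatorname{tr}(\Sigma_k^+\Sigma_{k+1})\le D_0 .
\]
Let $\Sigma=\lim_k\Sigma_k$. Exchanging the suprema over $k$ and $v$ shows that $\lambda_k\uparrow\lambda_\Sigma(\phi)$. Both claims follow by dominated convergence.
\end{proof}

\subsection{Proposition \ref{prop:LS}}
\begin{proof}
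We may assume $B\le1$, since otherwise $F=1$ and $G=0$ suffice. For $j\ge1$, set
\[
\delta_j^2=\frac{8K_xK_w(jp+\log D)}{\kappa N},\qquad\tau_j=\frac{K_x}{\delta_j},\qquad\tau_j'=\frac{K_w}{\delta_j}.
\]
Apply Lemma \ref{lem:reweight} to $\phi$ and the restriction of $\mu$ to each cell $a$, with threshold $\tau_j$. This gives matrices $\Sigma_{aj}$ and functions $\lambda_j,\omega_j$ on $\mathcal X$. Put $\bar\lambda_j=\min\{\lambda_j,\tau_j\}$, and let $\mu_a$ be the mass of cell $a$. Writing $a(x)$ for the cell of $x$, the lemma gives
\begin{equation}\label{eq:budget}
\int\bar\lambda_j\,d\mu\le K_x,\qquad\int\mu_{a(x)}\bar\lambda_j(x)\,d\mu(x)\le D_x .
\end{equation}
Define $\Sigma'_{bj},\lambda'_j,\omega'_j,\bar\lambda'_j$ and $\nu_b$ in the same way on $\mathcal W$.

Fix $(x,w)$ in the product of cells $a$ and $b$, and put $z=\phi(x)\otimes\psi(w)$ and $z_\ell=\phi(X_\ell)\otimes\psi(W_\ell)$. Sums over $\ell$ below run over the $N_{ab}$ observations in this product cell. Let $S=\sum z_\ell z_\ell^\top$.

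\emph{Step 1: the Gram matrix.} We use the matrix Chernoff inequality \citep[Theorem 1.1 and Remark 5.3]{Tropp}. It says the following about independent positive semidefinite matrices of dimension at most $D$ and norm at most $R$. If their sum has expectation $\succeq uI$, then the sum is $\succeq(u/2)I$ except with probability $De^{-u/(8R)}$.

We have $S\succeq\sum\omega_j(X_\ell)\omega_j'(W_\ell)z_\ell z_\ell^\top$. By Assumption \ref{as:overlap}, the right side has expectation $\succeq\kappa N\,\Sigma_{aj}\otimes\Sigma'_{bj}$. Its summands are supported on the range of $\Sigma_{aj}\otimes\Sigma'_{bj}$. After standardizing by this matrix, they have norm at most $\tau_j\tau_j'=\kappa N/(8(jp+\log D))$. Hence the event
\[
\mathcal E_j=\Big\{S\succeq\frac{\kappa N}{2}\,\Sigma_{aj}\otimes\Sigma'_{bj}\Big\}
\]
fails with probability at most $e^{-jp}$. The first index $J$ for which $\mathcal E_J$ holds is almost surely finite, and $P(J=j)\le e^{-(j-1)p}$.

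\emph{Step 2: the prediction error.} Put $v_\ell=z^\top S^+z_\ell$ and $\varepsilon_\ell=Y_\ell-c(X_\ell,W_\ell)$. The unclipped prediction is $\sum v_\ell Y_\ell$. If $\lambda_S(z)<\infty$, then $\sum v_\ell z_\ell=z$ and $\|v\|^2=\lambda_S(z)$. It follows that $\sum v_\ell c_0(X_\ell,W_\ell)=c_0(x,w)$. Clipping cannot increase the error, so in this case
\[
|\hat c^{LS}(x,w)-c(x,w)|\le B+V\sqrt{\lambda_S(z)},\qquad V=\frac{|\sum v_\ell\varepsilon_\ell|}{\|v\|}+B\sqrt{N_{ab}},
\]
with $0/0=0$. By Hoeffding's inequality given the design, the first term of $V$ has $L^{2p}$ norm at most $C\sqrt p$. The binomial variable $N_{ab}$ has $L^p$ norm at most $C(EN_{ab}+p)$, and $EN_{ab}\le N\mu_a\nu_b/\kappa$. Therefore
\[
\|V\|_{2p}\le C\big(\sqrt p+B\sqrt{N\mu_a\nu_b}\big).
\]

\emph{Step 3: separating the two sides.} Abbreviate $\bar\lambda_j=\bar\lambda_j(x)$ and $\bar\lambda'_j=\bar\lambda'_j(w)$. On $\mathcal E_j$, if $\lambda_j(x)\le\tau_j$ and $\lambda'_j(w)\le\tau'_j$, then $\lambda_S(z)\le2\bar\lambda_j\bar\lambda'_j/(\kappa N)$. Otherwise $\bar\lambda_j/\tau_j+\bar\lambda'_j/\tau'_j\ge1$, and this bounds the error. In all cases,
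\[
|\hat c^{LS}(x,w)-c(x,w)|\le B+\sum_{j\ge1}1\{J=j\}\left(\frac{\bar\lambda_j}{\tau_j}+\frac{\bar\lambda'_j}{\tau'_j}+V\sqrt{\frac{2\bar\lambda_j\bar\lambda'_j}{\kappa N}}\right).
\]
By the Cauchy--Schwarz inequality, $\|1\{J=j\}V\|_p\le e^{-(j-1)/2}\|V\|_{2p}$. The arithmetic-geometric mean inequality gives
\[
\sqrt{\frac{p\bar\lambda_j\bar\lambda'_j}{N}}\le\delta_j\left(\frac{\bar\lambda_j}{K_x}+\frac{\bar\lambda'_j}{K_w}\right),\qquad
\sqrt{\mu_a\nu_b\bar\lambda_j\bar\lambda'_j}\le\sqrt D\left(\frac{\mu_a\bar\lambda_j}{D_x}+\frac{\nu_b\bar\lambda'_j}{D_w}\right).
\]
By Minkowski's inequality, \eqref{eq:FG} holds with
\[
F(x)=B+C\sum_{j\ge1}e^{-j/2}\left(\delta_j\frac{\bar\lambda_j(x)}{K_x}+\sqrt D\,B\,\frac{\mu_{a(x)}\bar\lambda_j(x)}{D_x}\right)
\]
and the analogous $G$. Integrate using \eqref{eq:budget} and $\delta_j\le\sqrt j\,\delta_1$.
\end{proof}

\subsection{Proposition \ref{prop:RC}}
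\begin{proof}
Write $\|\cdot\|$ and $\|\cdot\|_\sim$ for the norms of $L^2(\mu\otimes\nu)$ and $L^2(\tilde\mu\otimes\tilde\nu)$. Put $B=\|c-c_0\|_\infty$, $\delta^2=rK/N$ and $N_1=\lfloor N/2\rfloor$.

\emph{Step 1: comparing the norms.} Let $\mathcal F$ be the set of functions $v^\top\phi$ bounded by 1 in absolute value, and let $\rho_X$ be the first marginal of $\rho$. Define
\[
\Xi_X=\sup_{f\in\mathcal F}\Big\{|\tilde\mu(f^2)-\rho_X(f^2)|-\tfrac12\rho_X(f^2)\Big\}\ge0 .
\]
We use Theorem 14.1 of \citet{Wainwright}. For a star-shaped class bounded by 1, it gives $P(\Xi_X>t^2/2)\le Ce^{-\gamma_0N_1t^2}$ whenever the Rademacher complexity of $\{f\in\mathcal F:\rho_X(f^2)\le t^2\}$ is at most $t^2$. As $\mathcal F$ lies in a space of dimension $K$, this complexity is at most $t\sqrt{K/N_1}$. Integrating the tail gives $E\,\Xi_X\le CK/N$.

Define $\Xi_W$ similarly, and let $\Xi=\Xi_X+\Xi_W$. If $g$ is a difference of two elements of $\mathcal C_r$, then $g(\cdot,w)\in\mathcal F$ for every $w$, and likewise in the other variable. Replacing one marginal at a time and using Assumption \ref{as:overlap}, we get
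\begin{equation}\label{eq:norms}
\|g\|_\sim^2\le C(\|g\|^2+\Xi),\qquad\|g\|^2\le C(\|g\|_\sim^2+\Xi).
\end{equation}

\emph{Step 2: counting.} Condition on the first $N_1$ observations. After standardizing the features, each $g-c_0$ with $g\in\mathcal C_r$ is a $K\times K$ matrix of rank at most $2r$, whose Frobenius norm is $\|g-c_0\|_\sim$. By Lemma 3.1 of \citet{CP}, the matrices of this kind with unit norm have an $\epsilon$-net of size at most $(9/\epsilon)^{2r(2K+1)}$.

For an integer $j\ge1$, take $\epsilon=1/(4j)$ and discretize the radius in steps of $\delta/4$. This covers the matrices of norm at most $j\delta$ by $(Cj)^{CrK}$ balls of radius $\delta/2$. Each ball contains at most one $g-c_0$ with $g\in\mathcal N$. Hence, for any fixed $\gamma_0>0$,
\begin{equation}\label{eq:count}
\sum_{g\in\mathcal N}e^{-\gamma_0N\|g-c_0\|_\sim^2}\le\sum_{j\ge1}\Big((Cj)^Ce^{-\gamma_0(j-1)^2}\Big)^{rK}\le e^{CrK}.
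\end{equation}

\emph{Step 3: selection.} Put $e(g)=(N-N_1)\rho((g-c)^2)$ and
\[
Q(g)=\sum_{\ell>N_1}\big[(Y_\ell-g(X_\ell,W_\ell))^2-(Y_\ell-c(X_\ell,W_\ell))^2\big],
\]
so that $EQ(g)=e(g)$. Given $(X_\ell,W_\ell)$, Hoeffding's lemma bounds the mean of the exponential of minus the $\ell$th summand by $e^{-(g-c)^2/2}\le1-(g-c)^2/4$. Thus $Ee^{-Q(g)}\le e^{-e(g)/4}$.

By \eqref{eq:norms}, $e(g)\ge\gamma_0N\|g-c_0\|_\sim^2-CN(\Xi+B^2)$. Jensen's inequality and \eqref{eq:count} now give
\[
E\big[e(\hat c^{RC})/8-Q(\hat c^{RC})\big]\le\log\sum_{g\in\mathcal N}e^{-e(g)/8}\le CrK+CN(\Xi+B^2).
\]
Some $g_0\in\mathcal N$ has $\|g_0-c_0\|_\sim\le\delta$. By \eqref{eq:norms} again,
\[
EQ(\hat c^{RC})\le e(g_0)\le CN(\delta^2+\Xi+B^2).
\]
Add the last two displays and average over the first $N_1$ observations. The claim follows from $\|g-c_0\|^2\le Ce(g)/N+2B^2$.
\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:smooth} and \ref{thm:affinity}}
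\begin{proof}
For $\eta\ge\sqrt N\log n$, the term $(\log n)/\eta$ is at most $N^{-1/2}$. This is at most a constant times each stated rate. By Lemma \ref{lem:decomp}, it remains to bound $E\,\Omega_n(\hat c-c)$.

\emph{Theorem \ref{thm:affinity}.} Append a constant to both feature maps. The cost is then bilinear in $K+1$ features, with rank at most $r+2$. For $\hat c^{RC}$, Propositions \ref{prop:omega}(b) and \ref{prop:RC} give the bound $C\sqrt r\sqrt{rK/N}$. For $\hat c^{LS}$, use one cell on each side and $p=\log(en)$. Propositions \ref{prop:omega}(c) and \ref{prop:LS} give $CK\sqrt{\log n/N}$, because $K\le n$. Regret is also at most 1.

\emph{Polynomial approximation.} For Theorem \ref{thm:smooth}, partition $\mathcal X$ and $\mathcal W$ into cubes of side $1/m$. On each product of cubes, let $Ic$ be the tensor-product Lagrange interpolant of $c$ at $\underline s+1$ equally spaced interior nodes per coordinate. The operator $I$ reproduces Taylor polynomials of degree $\underline s$, and its supremum norm is bounded independently of $m$. Hence $\|Ic-c\|_\infty\le B_m:=Cm^{-s}$. Since $I$ acts separately on $x$ and $w$, it does not increase rank.

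\emph{Theorem \ref{thm:smooth}(a).} Let $\Lambda=\log(n\wedge N)$ and $m=\lceil(N/\Lambda)^{1/(2s+d)}\rceil$. Subdivide each cube into cubes of side $1/(m\lceil m^s\rceil)$, and let $[x]$ and $[w]$ be the centers of the small cubes containing $x$ and $w$. These labels take at most $T=(m\lceil m^s\rceil)^d$ values. Use the large cubes as cells. As features, use the monomials in $[x]$, and in $[w]$, of degree at most $\underline s$ in each coordinate. Then $D\le C$ and $K_xK_w\le Cm^d$.

The function $c_0(x,w)=(Ic)([x],[w])$ belongs to the cellwise model. Since $c$ is H\"older continuous with exponent $s\wedge1$, we have $B=\|c-c_0\|_\infty\le Cm^{-s}$. Take $p=1+\log(n\wedge T)\le C\Lambda$, and let $F,G$ be as in Proposition \ref{prop:LS}. Then $\hat c^{LS}-c_0$ satisfies \eqref{eq:FG} with $F+B$ and $G$, and all three functions depend only on the labels. By Proposition \ref{prop:omega}(c),
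\[
E\,\Omega_n(\hat c^{LS}-c)\le E\,\Omega_n(\hat c^{LS}-c_0)+2B\le C\big(\sqrt{m^d\Lambda/N}+m^{-s}\big)\le C(\Lambda/N)^{s/(2s+d)}.
\]

\emph{Theorem \ref{thm:smooth}(b).} Let $\bar d=d_x\vee d_w$ and $m=\lceil N^{1/(2s+\bar d)}\rceil$. As features, use the products of a cube indicator and a monomial of degree at most $\underline s$ in each coordinate. Pad them with zeros to a common length $K\le Cm^{\bar d}$. The function $c_0=(Ic+B_m)/(1+2B_m)$ belongs to $\mathcal C_{r+1}$, and $\|c-c_0\|_\infty\le2B_m$. Let $\hat c^{RC}$ be fitted over $\mathcal C_{r+1}$. Propositions \ref{prop:omega}(b) and \ref{prop:RC} give
\[
E\,\Omega_n(\hat c^{RC}-c)\le2\sqrt{2r+2}\,E\|\hat c^{RC}-c_0\|_{L^2(\mu\otimes\nu)}+4B_m\le C\big(\sqrt{m^{\bar d}/N}+m^{-s}\big),
\]
which is of the stated order.
\end{proof}

\subsection{Preliminaries for the lower bounds}

Every construction below fixes $\mu$ and $\nu$, and takes $\rho=\mu\otimes\nu$ and Bernoulli outcomes. The cost is $c=\frac12-\Delta h$, where $0<\Delta\le\frac12$ and the function $h$, with $|h|\le1$, is drawn from a prior.

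Fix a rule $\hat\pi$ and a realization of the training data. Averaging over the market defines a measure
\[
\bar\pi(S)=E_{P^n}\sum_{i,j}\hat\pi_{ij}1\{(X_i,W_j)\in S\}
\]
on $\mathcal X\times\mathcal W$. It depends only on the training data and has marginals $\mu$ and $\nu$. Since $\hat\pi_{ij}\le1/n$, it satisfies $\bar\pi\le n\,\mu\otimes\nu$.

Let $\mathbb P$ be the joint law of the prior parameters and the training data. The average regret under the prior is
\begin{equation}\label{eq:bayes}
\Delta\Big(E\max_{\pi\in\Pi_n}\pi(h)-E_{\mathbb P}\,\bar\pi(h)\Big).
\end{equation}
We call the two terms in parentheses the oracle's gain and the planner's gain. It suffices to separate them by a positive constant.

Let $\mathbb Q$ be the law with the same prior, under which the data are generated independently of it from $c\equiv\frac12$. Bounding the Bernoulli Kullback--Leibler divergence by the $\chi^2$ divergence gives
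\begin{equation}\label{eq:KL}
\KL(\mathbb P\|\mathbb Q)\le4N\Delta^2E\|h\|^2_{L^2(\mu\otimes\nu)}.
\end{equation}
For bounded $Z$ and $\gamma>0$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:DV}
\gamma E_{\mathbb P}Z\le\KL(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^{\gamma Z}.
\end{equation}
In particular, if $\log E_{\mathbb Q}e^{\gamma Z}\le v\gamma^2$ for all $\gamma>0$, then $E_{\mathbb P}Z\le2\sqrt{v\KL(\mathbb P\|\mathbb Q)}$. The next lemma bounds the oracle's gain.

\begin{Lemma}\label{lem:oracle}
Let $h$ be bounded, with $\mu(h(\cdot,w))=\nu(h(x,\cdot))=0$ for all $x,w$, and let $S\subset\{h\ge\frac12\}$. The pair $(h,S)$ may be random, independently of the market. Put $\alpha=P((X_1,W_1)\in S)$, and suppose that, for some $\beta>0$,
\[
P\big((X_1,W_1),(X_1,W_2)\in S\big)\le\alpha\beta,\qquad P\big((X_1,W_1),(X_2,W_1)\in S\big)\le\alpha\beta .
\]
Then $E\max_{\pi\in\Pi_n}\pi(h)\ge\alpha\min\{n,1/\beta\}/96$.
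\end{Lemma}

\begin{proof}
Let $n'=\lfloor n/2\rfloor\ge n/3$ and $g=\min\{n',\lceil1/(4\beta)\rceil\}$. Call the first $n'$ individuals on each side \emph{early} and the others \emph{late}. From the early ones, form $\lfloor n'/g\rfloor\ge n'/(2g)$ disjoint groups with $g$ members on each side.

Within a group, match a pair if it lies in $S$ and no other pair of the group that shares a member with it lies in $S$. Each pair is matched with probability at least $\alpha-2(g-1)\alpha\beta\ge\alpha/2$. The matched pairs are disjoint, and their expected number is at least $n'g\alpha/4$.

Assign the remaining early individuals to late ones in index order, and then pair the remaining late ones. This assignment does not depend on the characteristics of late individuals. Each added pair contains a late individual, so its value of $h$ has mean zero. The oracle's gain is therefore at least $n'g\alpha/(8n)\ge g\alpha/24$. Finally, $g\ge\min\{n,1/\beta\}/4$.
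\end{proof}

\subsection{Lower bounds in Theorem \ref{thm:smooth}}
\begin{proof}
Let $\mu$ and $\nu$ be uniform. Partition $\mathcal X$ into $K_x=m_x^{d_x}$ equal cubes and $\mathcal W$ into $K_w=m_w^{d_w}$ equal cubes. Put $m=m_x\vee m_w$ and $M=\min\{n,K_x,K_w\}$.

Fix a smooth $\varphi:\R\to[-1,1]$ that is supported in $(0,1)$, odd about $\frac12$, and equal to 1 on $[\frac18,\frac38]$. Let $\varphi_a(x)$ be the product over coordinates of copies of $\varphi$ rescaled to cube $a$, and define $\varphi'_b(w)$ similarly. Set
\[
h(x,w)=\sum_{a,b}\theta_{ab}\varphi_a(x)\varphi'_b(w),\qquad\Delta=\epsilon\min\left\{m^{-s},\sqrt{\frac{K_xK_w\log(eM)}{N}}\right\}.
\]
The $\theta_{ab}$ are independent. Each equals $1$ or $-1$ with probability $1/(2M)$ apiece, and is zero otherwise. Derivatives of $h$ of order $k\le\underline s+1$ are bounded by $Cm^k$. So $c$ is $s$-smooth when the constant $\epsilon\le\frac12$ is small.

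\emph{The oracle's gain.} The function $h$ integrates to zero in each variable. Take $S=\{h=1\}$, for which $\alpha\ge2^{-d}/(2M)$. Given $(X_1,W_1)\in S$, the event $(X_1,W_2)\in S$ requires either that $W_2$ shares the cube of $W_1$, or that a different coefficient is nonzero. Its conditional probability is thus at most $1/K_w+1/M\le2/M$, and the same holds on the other side. Lemma \ref{lem:oracle} with $\beta=2/M$ shows that the oracle's gain is at least $2^{-d}/384$.

\emph{The planner's gain.} Write $\bar\pi(h)=\sum\theta_{ab}t_{ab}$, where $t_{ab}=\bar\pi(\varphi_a\varphi'_b)$. The properties of $\bar\pi$ give
\[
\sum_{a,b}|t_{ab}|\le1,\qquad|t_{ab}|\le\min\left\{\frac1{K_x},\frac1{K_w},\frac n{K_xK_w}\right\}=\frac M{K_xK_w}=:t_* .
\]
Under $\mathbb Q$ the $t_{ab}$ are independent of $\theta$. By convexity of $\cosh$,
\[
\log E_{\mathbb Q}\big[e^{\gamma\bar\pi(h)/t_*}\mid\text{data}\big]\le\frac1M\sum_{a,b}\big(\cosh(\gamma t_{ab}/t_*)-1\big)\le\frac{\cosh\gamma-1}{Mt_*}.
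\]
By \eqref{eq:KL}, $t_*\KL(\mathbb P\|\mathbb Q)\le4N\Delta^2t_*/M\le4\epsilon^2\log(eM)$. Take $\gamma=\epsilon\log(eM)$. The power series of $\cosh$ gives $\cosh\gamma-1\le\epsilon^2eM$. By \eqref{eq:DV},
\[
E_{\mathbb P}\bar\pi(h)\le\frac{4\epsilon^2\log(eM)+e\epsilon^2}{\epsilon\log(eM)}\le7\epsilon .
\]
For small $\epsilon$, \eqref{eq:bayes} is therefore at least $\gamma_0\Delta$.

\emph{Choice of the grids.} For (a), take $m_x=m_w=\lceil(N/\Lambda)^{1/(2s+d)}\rceil$ with $\Lambda=\log(n\wedge N)$. Since $\Lambda\le\sqrt N$, we have $\log(eM)\ge\log(n\wedge m)\ge\Lambda/(4s+2d)$. Hence $\Delta\ge\gamma_0(\Lambda/N)^{s/(2s+d)}$.

For (b), suppose without loss of generality that $d_x\ge d_w$. Take $m_w=1$ and $m_x=\lceil N^{1/(2s+d_x)}\rceil$. Then $c$ has rank at most 2, and $\Delta\ge\gamma_0N^{-s/(2s+d_x)}$.
\end{proof}

\subsection{Lower bound in Theorem \ref{thm:affinity}}

The construction hides an orthogonal correspondence between the two sides inside a matrix of low rank. We first record a moment bound.

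\begin{Lemma}\label{lem:haar}
Let $U$ be uniformly distributed over the $q\times t$ matrices with orthonormal columns, where $t\le q$. Then $\log Ee^{\langle B,U\rangle}\le3\|B\|_F^2/(2q)$ for every matrix $B$.
\end{Lemma}

\begin{proof}
Let $Z$ be a $q\times t$ standard Gaussian matrix with singular values $s_i$. The matrix $U=Z(Z^\top Z)^{-1/2}$ is uniform and independent of $Z^\top Z$. By rotation invariance, $E[Z\mid U]=aU$ with $ta=E\sum s_i$. We have $E\sum s_i^2=qt$ and $E\sum s_i^4=qt(q+t+1)\le3q^2t$. H\"older's inequality gives $(qt)^3\le(ta)^2\cdot3q^2t$, so $a^2\ge q/3$. By Jensen's inequality, $Ee^{\langle B,U\rangle}\le Ee^{\langle B,Z\rangle/a}=e^{\|B\|_F^2/(2a^2)}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $k,t,q$ be positive integers, and put $K_0=kt$. Suppose that
\begin{equation}\label{eq:params}
K_0\le K,\qquad t\le q\le\min\{r,K_0\},\qquad n\ge k3^{t-1},
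\end{equation}
and that one of the following holds, where $k_*$ is a large universal constant:
\[
\text{(A)}\quad q^2\le tK_0;\qquad\qquad\text{(B)}\quad q^2\le k\log k\ \text{ and }\ k\ge k_* .
\]
Steps 1 to 5 show that minimax regret is at least $\gamma_0\Delta$, where $\Delta=\epsilon\min\{1,q\sqrt{K_0/N}\}$ and $\epsilon$ is a small universal constant. Step 6 chooses $k,t,q$.

\emph{Step 1: the prior.} Divide $\R^{K_0}$ into $k$ blocks of dimension $t$. Under $\mu=\nu$, choose a block uniformly and then a uniform unit vector in it. Thus $EXX^\top=I/K_0$. The features are $x$ and $w$ themselves, padded with zeros.

Let $U=[U_1,\dots,U_k]$, where the $U_a$ are independent $q\times t$ matrices as in Lemma \ref{lem:haar}. Independently, draw a uniform permutation $\sigma$ of the blocks and uniform $t\times t$ orthogonal matrices $O_1,\dots,O_k$. Let $O$ be the orthogonal matrix that maps block $b$ to block $\sigma(b)$ through $O_b$. Define
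\[
h_0(x,w)=x^\top U^\top UOw,\qquad\mathcal G=\{\|U\|_\op^2\le b_0K_0/q\},\qquad h=1_{\mathcal G}\,h_0 .
\]
Since $Ux$ and $UOw$ are unit vectors, $|h_0|\le1$. The resulting cost belongs to $\mathcal A_{K,r}$.

For unit vectors $y$ and $z$, Lemma \ref{lem:haar} gives $P(y^\top Uz>u)\le e^{-qu^2/6}$. The norm $\|U\|_\op$ is at most twice the maximum of $y^\top Uz$ over $\frac14$-nets of the two spheres, and these contain at most $9^{2K_0}$ pairs \citep[Section 4.4]{Vershynin}. Hence $P(\mathcal G^c)\le9^{2K_0}e^{-b_0K_0/24}$. Fix the universal constant $b_0$ so that this is at most $10^{-3}$.

\emph{Step 2: the oracle's gain.} Fix $(U,O)$ in $\mathcal G$, and let $S=\{x^\top Ow\ge\frac12\}$. On $S$ the vectors $x$ and $Ow$ lie in the same block, so $h=x^\top Ow\ge\frac12$. The unit sphere of $\R^t$ is covered by $3^t$ caps of the form $\{z:y^\top z\ge\frac12\}$. All sections of $S$ therefore have a common measure $\alpha\ge3^{-t}/k$.

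The function $h$ integrates to zero in each variable. Lemma \ref{lem:oracle} with $\beta=\alpha$, together with \eqref{eq:params}, gives a gain of at least $1/288$. After averaging over the prior, the oracle's gain exceeds $0.0034$.

\emph{Step 3: splitting the planner's gain.} Let $\Gamma=\bar\pi(xw^\top)$. Since $\bar\pi$ has marginals $\mu$ and $\nu$, the Cauchy--Schwarz inequality gives $\|\Gamma\|_\op\le1/K_0$. Hence $\|\Gamma\|_F^2\le1/K_0$. The diagonal blocks of $U^\top U$ are identity matrices, so $\bar\pi(h_0)=Z_1+Z_2$, where
\[
Z_1=\langle O,\Gamma\rangle,\qquad Z_2=\sum_{a\ne b}\langle U_b,U_aB_{ab}\rangle,\qquad B=\Gamma O^\top .
\]
The planner's gain is at most $E_{\mathbb P}Z_1+E_{\mathbb P}Z_2+10^{-3}$.

\emph{Step 4: the term $Z_2$.} We use decoupling \citep[Section 6.1]{Vershynin}. If $\mathcal I$ is a uniformly random set of blocks, then
\[
Z_2=4E_{\mathcal I}\langle U_{\mathcal I^c},U_{\mathcal I}B_{\mathcal I,\mathcal I^c}\rangle,\qquad\|U_{\mathcal I}B_{\mathcal I,\mathcal I^c}\|_F^2\le\|U\|_F^2\|B\|_\op^2\le1/K_0 .
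\]
Under $\mathbb Q$, the matrix $B$ is independent of $U$. Apply Jensen's inequality over $\mathcal I$, and then Lemma \ref{lem:haar} to the blocks of $U_{\mathcal I^c}$. This gives $\log E_{\mathbb Q}e^{\gamma Z_2}\le24\gamma^2/(qK_0)$.

On $\mathcal G$ we have $\|h\|_{L^2(\mu\otimes\nu)}^2=\|U^\top U\|_F^2/K_0^2\le b_0/q$. By \eqref{eq:KL}, $\KL(\mathbb P\|\mathbb Q)\le4b_0\epsilon^2qK_0$. So \eqref{eq:DV} yields $E_{\mathbb P}Z_2\le20\sqrt{b_0}\,\epsilon$.

\emph{Step 5: the term $Z_1$.} This term depends only on $O$ and the data. We may therefore apply \eqref{eq:DV} to the laws of $(O,\text{data})$ under $\mathbb P$ and $\mathbb Q$. Let $I_O$ be the divergence between these laws. We show that it is of order $q^2$, rather than $qK_0$.

Fix $O$. The likelihood ratio of one observation, given $U$, is $1-2\Delta h(X,W)(2Y-1)$. Let $U'$ be an independent copy of $U$, and let $h'$ be built from $(U',O)$. Then
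\[
0\le(\mu\otimes\nu)(hh')\le1_{\mathcal G}\,\|U'U^\top\|_F^2/K_0^2 .
\]
Using $\KL\le\log(1+\chi^2)$ for each $O$, and putting $\vartheta=4N\Delta^2/K_0^2\le4\epsilon^2q^2/K_0$, we obtain
\[
I_O\le E_O\log E_{U,U'}\big(1+4\Delta^2(\mu\otimes\nu)(hh')\big)^N\le\log E\exp\big(1_{\mathcal G}\,\vartheta\|U'U^\top\|_F^2\big).
\]
Fix $U$ in $\mathcal G$, and let $R$ be an independent $q\times q$ standard Gaussian matrix. By Lemma \ref{lem:haar},
\[
E_{U'}e^{\vartheta\|U'U^\top\|_F^2}=E_RE_{U'}e^{\sqrt{2\vartheta}\langle RU,U'\rangle}\le E_Re^{3\vartheta\|RU\|_F^2/q}\le E_Re^{12b_0\epsilon^2\|R\|_F^2}=(1-24b_0\epsilon^2)^{-q^2/2}.
\]
If $24b_0\epsilon^2\le\frac12$, it follows that $I_O\le24b_0\epsilon^2q^2$.

In case (A), write $Z_1=\sum_b\langle O_b,\Gamma_{\sigma(b),b}\rangle$. Applying Lemma \ref{lem:haar} given $\sigma$ and the data shows that $\log E_{\mathbb Q}e^{\gamma Z_1}\le3\gamma^2/(2tK_0)$. Hence $E_{\mathbb P}Z_1\le12\sqrt{b_0}\,\epsilon$.

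In case (B), let $T_{ab}$ be $k$ times the $\bar\pi$-mass of the product of blocks $a$ and $b$. The matrix $T$ is doubly stochastic, and $kZ_1\le\sum_bT_{\sigma(b),b}$. Since $k^u\le1+(k-1)u$ on $[0,1]$,
\[
E_{\mathbb Q}\big[e^{(k\log k)Z_1}\mid\text{data}\big]\le\frac1{k!}\prod_b\sum_ak^{T_{ab}}\le\frac{(2k)^k}{k!}\le e^{2k}.
\]
Hence $E_{\mathbb P}Z_1\le(I_O+2k)/(k\log k)\le24b_0\epsilon^2+2/\log k_*$.

In either case, for small $\epsilon$ and large $k_*$ the planner's gain is at most $0.003$. So \eqref{eq:bayes} is at least $0.0004\,\Delta$.

\emph{Step 6: choice of parameters.} First take
\[
t=\min\{r,\,1+\lfloor\log_3(n/K)\rfloor\},\qquad k=\lfloor K/t\rfloor,\qquad q=\min\{r,\lfloor\sqrt{tK_0}\rfloor\}.
\]
Then \eqref{eq:params} and (A) hold, $K_0\ge K/2$, and $q\ge\gamma_0\min\{r,\sqrt{K\log(en/K)}\}$.

If $K\ge k_*$, we may instead take $t=1$, $k=K$ and $q=\min\{r,\lfloor\sqrt{K\log K}\rfloor\}$. Then \eqref{eq:params} and (B) hold. If $K<k_*$, then $\log K\le C\log(en/K)$.

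Since $\log n\le\log(en/K)+\log K$, one of the available choices has $q\ge\gamma_0\min\{r,\sqrt{K\log n}\}$. This gives the stated bound.
\end{proof}

\subsection{Proposition \ref{prop:two}}
\begin{proof}
Let $x=(a,\xi)$ and $w=(b,\zeta)$ be uniform on $\{1,\dots,n\}\times\{-1,1\}$. Put $h=\theta\xi\zeta1\{a=b\}$, where $\theta$ is a uniform sign. Lemma \ref{lem:oracle} with $S=\{h=1\}$ and $\alpha=\beta=1/(2n)$ shows that the oracle's gain is at least $1/192$.

We have $\bar\pi(h)=\theta t$, where $t\in[-1,1]$ depends only on the data. So $\log E_{\mathbb Q}e^{\gamma\bar\pi(h)}\le\gamma^2/2$. By \eqref{eq:KL} and \eqref{eq:DV}, the planner's gain is at most $\Delta\sqrt{8N/n}$. Take $\Delta=10^{-3}\min\{1,\sqrt{n/N}\}$ in \eqref{eq:bayes}.
\end{proof}

\end{document}
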